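# Linear Ensemble Sampling with Epoch Refresh: Optimal Ensemble Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling explores by acting greedily under one of $m$ incrementally trained models, so its cost grows with $m$. Hwang and Oh recently showed that refreshing the models whenever the Gram matrix grows by a factor $1+\alpha$ gives $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ regret in linear bandits with $m=\Theta(d\log d+d\log\log T+\log(1/\delta))$. We determine, up to absolute constants, how many models their algorithm needs. Against adaptively chosen arm sets, the answer is $\Theta(d+\log\log T+\log(1/\delta))$ at their tuning $\alpha=1$. Against oblivious arm sets, it is $\Theta(\alpha^2d+\log(d\log T/(\alpha\delta)))$ for every $\alpha\in(0,1]$. In particular, with $\alpha=d^{-1/2}$, an ensemble of size $\mathcal O(\log d+\log\log T+\log(1/\delta))$ attains $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ regret on arbitrary bounded oblivious arm sets and $\tilde{\mathcal O}(d\sqrt{T\log K})$ regret on those with $K$ arms. The lower bounds hold for all horizons above a fixed polynomial in the problem parameters.

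## 1 Introduction

Many bandit algorithms explore by optimizing a randomly perturbed reward model. Thompson sampling (TS) [2, 3] and perturbed-history exploration (PHE) [11] draw a new perturbation in every round. *Ensemble sampling* (ES) [15] instead keeps $m$ perturbed models, updates them incrementally, and follows a randomly chosen one. Its usefulness depends on how small $m$ can be.

In $d$-dimensional linear bandits, Janz, Akhavan and Szepesvári [9] proved that $m=\Theta(d\log T)$ gives the TS rate $\tilde{\mathcal O}(d^{3/2}\sqrt T)$, and that $m\le d/2$ can give linear regret. Hwang and Oh [7] introduced `LinES-ER`, which redraws the ensemble whenever the Gram matrix has grown by a factor $1+\alpha$ in some direction. They obtained the same rate with $m=\Theta(d\log d+d\log\log T)$. Their result raises two questions.

The first concerns the remaining logarithms: *must they multiply the dimension, and is any dependence on the horizon needed?*

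The second concerns the dimension itself. The lower bound of [9] rests on the models staying in the span of their initial values. A refresh changes this span, so that bound does not cover `LinES-ER`. *Can a refreshed ensemble be much smaller than $d$?*

**Table 1.** Sufficient ensemble sizes, up to constants. Regret bounds omit logarithmic factors, $K$ is the number of arms, and $\delta$ is the confidence parameter.

| Paper | Ensemble size | Regret | Arm sets |
|---|---|---|---|
| Janz et al. [8] | $d\log(T/\delta)$ | $d^{5/2}\sqrt T$ | Fixed, bounded |
| Lee and Oh [12] | $K\log T+\log\frac1\delta$ | $d^{3/2}\sqrt T$ | Fixed, finite |
| Janz et al. [9] | $d\log(T/\delta)$ | $d^{3/2}\sqrt T$ | Fixed, bounded |
| Hwang and Oh [7] | $d\log d+d\log\log T+\log\frac1\delta$ | $d^{3/2}\sqrt T$ | Adaptive, bounded |
| Hwang and Oh [7] | $d\log d+d\log\log T+\log\frac1\delta$ | $d\sqrt{T\log K}$ | Oblivious, finite |
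| **Theorem 1** | $d+\log\log T+\log\frac1\delta$ | $d^{3/2}\sqrt T$ | Adaptive, bounded |
| **Corollary 1** | $\log d+\log\log T+\log\frac1\delta$ | $d^{3/2}\sqrt T$ | Oblivious, bounded |
| **Corollary 1** | $\log d+\log\log T+\log\frac1\delta$ | $d\sqrt{T\log K}$ | Oblivious, finite |

We answer both questions without changing the algorithm.

- **Adaptive arm sets.** In the setting and with the tuning of the main theorem of [7], $\mathcal O(d+\log\log T+\log(1/\delta))$ models suffice (Theorem 1).
- **Oblivious arm sets.** The term $d$ improves to $\alpha^2d$, up to an additive $\log(d/\alpha)$ (Theorem 2). Taking $\alpha=d^{-1/2}$ divides both leading terms of the bound in [7] by $d$, and uses $\mathcal O(d^{3/2}\log T)$ refreshes.
- **Matching lower bounds.** Both requirements are necessary for `LinES-ER`, up to absolute constants, jointly in $d$, $T$, $\delta$ and $\alpha$ (Theorem 3).

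### 1.1 Related Work

**Randomized exploration in linear bandits.** The benchmark rates $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ and $\tilde{\mathcal O}(d\sqrt{T\log K})$ come from the analysis of TS [2, 3]. Our regret decomposition starts from the argument of Abeille and Lazaric [2], which charges regret to the arm of an optimistic model. For a fixed arm set, Gopalan [6] recently obtained $\mathcal O(d\sqrt T)$ expected regret. His algorithms draw a new Gaussian parameter in every round and keep no ensemble.

**Ensemble sampling.** Janz, Litvak and Szepesvári [8] proved the first frequentist guarantee with $\mathcal O(d\log T)$ models. The TS rate was reached in [12] for finite arm sets and in [9] for general ones. The closest work is [7]. From it we take the algorithm, the bound on the number of epochs, and the idea of comparing an arm's current direction with its direction at the start of the epoch. That comparison is used in [7] for finite-arm concentration, and we also use it for optimism.

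Two related methods use their ensembles differently. Ensemble++ [13] acts on random linear combinations of $\Theta(d\log T)$ models. Ash et al. [4] build a confidence bonus from the maximum over an ensemble. Their lazily re-randomized variant uses $\lceil\log(KT/\delta)\rceil$ models on a fixed set of $K$ arms. Our ensemble sizes do not depend on $K$ and are doubly logarithmic in $T$.

**Proof techniques.** Combining a coarse net with an operator-norm bound is standard in random matrix theory [14]. Proposition 1 adapts the invariant-subspace argument of [9]. The construction in Proposition 3 concentrates its effort on the constraints closest to being violated, in the spirit of the perceptron algorithm of Kim and Roche [10].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|x\|_V=\sqrt{x^\top Vx}$. The unit ball and unit sphere of $\mathbb R^d$ are $\mathcal B_2^d$ and $\mathbb S^{d-1}$. The standard basis vectors are $e_i$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences.

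**Problem setup.** In round $t\in[T]$, where $T\ge2$, the learner receives a nonempty compact set $\mathcal X_t\subset\mathbb R^d$. It plays $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$. The noise $\eta_t$ is centered and $1$-sub-Gaussian given the earlier observations, $\mathcal X_t$ and $x_t$. With $x_t^*\in\arg\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle x_t^*-x_t,\theta^*\rangle .$$

The arm sets are *adaptive* if $\mathcal X_t$ may depend on everything that precedes it. They are *oblivious* if the whole sequence is fixed in advance, as happens with a single fixed arm set. Each random draw of the learner is independent of everything that precedes it, and ties are broken by a fixed measurable rule.

## 3 Main Results

### 3.1 Algorithm

**Algorithm 1** (`LinES-ER`, Hwang and Oh [7]). The inputs are $m,\lambda,\gamma,\alpha$ and $(\beta_t)_{t\ge0}$. The algorithm maintains vectors $s_t^1,\dots,s_t^m$ and
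$$V_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s,\qquad \theta_t^j=\hat\theta_t+\gamma\beta_tV_t^{-1}s_t^j .$$
In round $t$ it performs three steps.

1. If $t=1$ or $V_{t-1}\npreceq(1+\alpha)V_\tau$, *refresh*: set $\tau=t-1$ and $s_\tau^j=V_\tau^{1/2}g^j$, with new independent $g^j\sim\mathcal N(0,I_d)$.
2. Draw $J_t$ uniformly from $[m]$, play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_{t-1}^{J_t}\rangle$, and observe $y_t$.
3. Draw $\xi_t\sim\mathcal N(0,I_m)$ and set $s_t^j=s_{t-1}^j+x_t\xi_t^j$ for all $j$.

In [7], $\theta_0^j$ is written without the positive factor $\gamma\beta_0$. This does not affect the arm played.

### 3.2 Regret Bound for Adaptive Arm Sets

**Assumption 1** (Boundedness). $\mathcal X_t\subseteq\mathcal B_2^d$ for all $t$, and $\|\theta^*\|\le S$.

Our upper bounds use $\delta\in(0,1/4)$ and
$$\lambda\ge1,\qquad\gamma=40,\qquad\alpha\in(0,1],\qquad\beta_t=\sqrt{d\log\Big(1+\frac t{d\lambda}\Big)+2\log\frac1\delta}+\sqrt\lambda S. \tag{1}$$
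Define
$$\bar R_\alpha=1+\Big\lfloor d\log_{1+\alpha}\Big(1+\frac T{\lambda d}\Big)\Big\rfloor,\qquad \ell=\log\frac{4\bar R_\alpha}\delta,\qquad \Lambda=\log\frac{d\log(eT)}{\alpha\delta}.$$
Since $\bar R_\alpha\le3d\log(eT)/\alpha$ and $e^\Lambda\ge4$, we have $\ell\le3\Lambda$.

**Theorem 1** (Regret for adaptive arm sets). *Suppose Assumption 1 holds. Run Algorithm 1 with the parameters (1) and*
$$m\ge630\,d+70\,\ell .$$
*Then, with probability at least $1-3\delta$,*
$$\mathrm{Reg}_T\le C\,\Gamma\beta_T\left(\sqrt{dT\log\Big(1+\frac T{d\lambda}\Big)}+\log\frac1\delta\right), \tag{2}$$
*where $\Gamma=\Gamma_0:=6\sqrt{d+1+\ell+\log m}$. In particular, $\mathrm{Reg}_T=\tilde{\mathcal O}(d^{3/2}\sqrt T)$.*

**Remark 1** (Ensemble size). For $\alpha=1$, the required size is $\mathcal O(d+\log\log T+\log(1/\delta))$.

**Discussion of Theorem 1.** The main theorem of [7] has $d\log(d+\log(\bar R_\alpha/\delta))$ where ours has $d$. The extra factor comes from a net so fine that rounding a direction barely changes the score of *any* model. It is enough to preserve the scores of *most* models, and a net of constant radius does this.

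### 3.3 Regret Analysis

We state the ingredients here and prove them in Appendix A.

#### 3.3.1 Epochs and Normalized Perturbations

Let $\tau_0=0$ and $\tau_{r+1}=\min\{T,\inf\{t>\tau_r:V_t\npreceq(1+\alpha)V_{\tau_r}\}\}$. Epoch $r$ consists of the rounds $\tau_r<t\le\tau_{r+1}$. Every epoch but the last multiplies $\det V_t$ by more than $1+\alpha$, and $\det V_T\le(\lambda+T/d)^d$. Hence there are at most $\bar R_\alpha$ epochs [7]. A property that fails with conditional probability at most $e^{-\ell}$ in each epoch therefore holds in all epochs with probability at least $1-\delta/4$.

Fix an epoch and write $\tau=\tau_r$, $a_s=V_\tau^{-1/2}x_s$ and $G=[g^1,\dots,g^m]$. For $\tau\le t<\tau_{r+1}$, set
$$A_t=V_\tau^{-1/2}V_tV_\tau^{-1/2}=I+\sum_{s=\tau+1}^ta_sa_s^\top,\qquad M_t=V_\tau^{-1/2}[s_t^1,\dots,s_t^m]=G+\sum_{s=\tau+1}^ta_s\xi_s^\top. \tag{3}$$
Then $I\preceq A_t\preceq(1+\alpha)I\preceq2I$.

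In Lemmas 1 and 2, probabilities are conditional on the past before $G$ is drawn, and $u\in\mathbb S^{d-1}$ may depend on that past.

**Lemma 1** (Norm bounds inside one epoch). *Fix $z>0$, $j\in[m]$ and $u$. Each of the following holds with probability at least $1-e^{-z}$, simultaneously for all $\tau_r\le t<\tau_{r+1}$:*
$$\|M_t\|\le6\sqrt{d+m+z},\qquad\|M_te_j\|\le6\sqrt{d+1+z},\qquad|u^\top M_te_j|\le6\sqrt{2+z}.$$

#### 3.3.2 Exceedance Frequencies Inside One Epoch

Call $u$ *covered* in epoch $r$ if, for every $\tau_r\le t<\tau_{r+1}$, at least $m/40$ coordinates of $M_t^\top u$ are at least $1/10$.

**Lemma 2** (Fixed-direction exceedance). *The direction $u$ is covered with probability at least $1-e^{-m/70}$.*

Estimates of this kind are obtained in [7, 9] from a Brownian embedding. We give a short discrete-time proof.

For a round $t$ of the epoch and $x\ne0$, define the score of model $j$ and two unit vectors:
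$$Z_t^j(x)=\frac{x^\top V_{t-1}^{-1}s_{t-1}^j}{\|x\|_{V_{t-1}^{-1}}},\qquad u(x)=\frac{V_\tau^{-1/2}x}{\|V_\tau^{-1/2}x\|},\qquad v_t(x)=\frac{A_{t-1}^{-1}u(x)}{\|A_{t-1}^{-1}u(x)\|}.$$
Let $\chi=\|A_{t-1}^{-1}u(x)\|/\|u(x)\|_{A_{t-1}^{-1}}$. By (3),
$$Z_t^j(x)=\chi\,\big(M_{t-1}^\top v_t(x)\big)_j,\qquad 2^{-1/2}\le\chi\le1,\qquad\|v_t(x)-u(x)\|\le2\|A_{t-1}^{-1}-I\|\le2\alpha. \tag{4}$$
Call round $t$ *good* if $x_t^*=0$ or at least $m/80$ models satisfy $Z_t^j(x_t^*)\ge1/30$. Call it *bad* otherwise.

**Lemma 3** (Transfer to a nearby direction). *Let $x_t^*\neq0$. Round $t$ is good if some direction $u$ that is covered in its epoch satisfies*
$$\|M_{t-1}\|\,\|v_t(x_t^*)-u\|\le\sqrt m/180 .$$

#### 3.3.3 From Exceedance Frequencies to Regret

**Lemma 4** (Uniform exceedance across epochs). *If $m\ge630d+70\ell$, then all rounds are good with probability at least $1-\delta/2$.*

The next lemma tolerates bad rounds, which will matter for oblivious arm sets. Write $w_t^*=\|x_t^*\|_{V_{t-1}^{-1}}$ for the width of the optimal arm.

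**Lemma 5** (Regret with some bad rounds). *Under Assumption 1 and (1), fix $\Gamma\ge1$ and put $B=1+40\Gamma$. On an event of probability at least $1-2\delta$, the bound (2) holds whenever*
$$|Z_t^j(x)|\le\Gamma\quad\text{for all }t\in[T],\ j\in[m],\ x\in\mathcal X_t\setminus\{0\}, \tag{5}$$
*and*
$$\sum_{t\text{ bad}}w_t^*\le\frac1B\Big(1+2\sum_{t\text{ good}}w_t^*\Big). \tag{6}$$

### 3.4 Regret Bound for Oblivious Arm Sets

For oblivious arm sets, $u(x_t^*)$ is determined before the ensemble is drawn, so Lemma 2 applies to it without a net. By (4), replacing it with $v_t(x_t^*)$ moves the score vector by $\mathcal O(\alpha\sqrt{d+m})$. This is the source of the term $\alpha^2d$.

A union bound over the optimal arms would still require $m\gtrsim\log T$. We avoid it by showing only that the bad rounds carry little width.

**Lemma 6** (Bad rounds carry little width). *Suppose Assumption 1 and (1) hold, the arm sets are oblivious, and $m\ge C(\alpha^2d+\Lambda)$. For any fixed $B\in[1,1+40\Gamma_0]$, inequality (6) holds with probability at least $1-\delta/2$.*

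**Theorem 2** (Regret for oblivious arm sets). *Suppose Assumption 1 holds and the arm sets are oblivious. Run Algorithm 1 with the parameters (1) and*
$$m\ge C(\alpha^2d+\Lambda).$$
*Then (2) holds with $\Gamma=\Gamma_0$, with probability at least $1-3\delta$. If $|\mathcal X_t|\le K$ for all $t$, the same is true with*
$$\Gamma=\min\Big\{\Gamma_0,\ 6\sqrt{2+\ell+\log(KmT)}+2\alpha\Gamma_0\Big\}.$$

**Corollary 1** (Logarithmic ensembles). *For oblivious arm sets and $\alpha=d^{-1/2}$, an ensemble of size*
$$m=\mathcal O\big(\log d+\log\log(eT)+\log(1/\delta)\big)$$
*gives regret $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ with probability at least $1-3\delta$. The same tuning gives $\tilde{\mathcal O}(d\sqrt{T\log K})$ if every arm set has at most $K$ arms, where $K\ge2$.*

The proofs are in Appendix B.

**Remark 2** (Cost of refreshing). A smaller $\alpha$ causes more refreshes, but the bound $m\bar R_\alpha$ on the number of models ever drawn still improves. For constant $\delta$ it is $\mathcal O(d^{3/2}\Lambda\log T)$ in Corollary 1, compared with $\mathcal O(d^2\Lambda\log T)$ in the main theorem of [7].

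### 3.5 Lower Bounds on the Ensemble Size

**Theorem 3** (Both ensemble sizes are optimal). *Let $\alpha\in(0,1]$, $\lambda\ge1$, $\delta\in(0,1/8]$ and $T\ge(2\lambda d/\alpha)^C$. Run Algorithm 1 with any deterministic schedule satisfying $\gamma\beta_t\ge1$. In each case below there is a noiseless instance, satisfying Assumption 1 with $S=1$, on which*
$$\mathbb P(\mathrm{Reg}_T\ge T^{3/4})\ge4\delta .$$

*(a) $m\le c(d+\Lambda)$, and the arm sets may be adaptive.*

*(b) $m\le c(\alpha^2d+\Lambda)$, and the arm sets must be oblivious.*

**Discussion of Theorem 3.** The term $\log\log T$ cannot be removed from Theorem 1. Against adaptive arm sets, no choice of $\alpha\in(0,1]$ permits $m\ll d$. At $\alpha=1$, order $d$ models are needed even against oblivious arm sets. Corollary 1 therefore needs both obliviousness and a smaller refresh threshold.

**Proof sketch.** Each term has its own instance.

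- For $d$, an adaptive adversary learns the span of the ensemble using arms too short to trigger a refresh. It then offers a valuable arm orthogonal to that span.
- For $\Lambda$, each of about $d\log(T)/\alpha$ refreshes has probability $e^{-\mathcal O(m)}$ of making all models reject the optimal arm.
- For $\alpha^2d$, we design a deterministic sequence of arm sets on which each model's own greedy choices lower its first coordinate. All $m$ first coordinates become negative before the first epoch ends.

The full proof is in Appendix C.

## 4 Conclusion

For $\alpha\in(0,1]$ and horizons above a fixed polynomial, `LinES-ER` needs $\Theta(d+\Lambda)$ models against adaptive arm sets and $\Theta(\alpha^2d+\Lambda)$ models against oblivious ones. The regret rates are those of [7]; the improvement is in the ensemble size. Our absolute constants are large, and the lower bounds concern this algorithm only. The instance that forces $\alpha^2d$ uses infinite, time-varying arm sets, and we do not know whether this term is needed for a single fixed arm set.

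## A Regret Analysis for Adaptive Arm Sets

### A.1 Proof of Lemma 1

A *Gaussian transform with budget $\nu$* is a finite sequence of partial sums $\sum_{s\le n}a_s\xi_s^\top\in\mathbb R^{p\times k}$ with two properties:

- $\xi_s\sim\mathcal N(0,I_k)$ is independent of $(a_1,\xi_1,\dots,a_{s-1},\xi_{s-1},a_s)$;
- $\sum_sa_sa_s^\top\preceq\nu I_p$ almost surely.

**Lemma 7** (Norm of a Gaussian transform). *With probability at least $1-e^{-z}$, all these partial sums have norm at most $\sqrt{18\nu(p+k+z)}$.*

*Proof.* Fix unit vectors $u,w$ and let $X_n=\sum_{s\le n}\langle u,a_s\rangle\langle\xi_s,w\rangle$. For $\mu>0$, the process $\exp\big(\mu X_n-\frac{\mu^2}2\sum_{s\le n}\langle u,a_s\rangle^2\big)$ is a martingale. Ville's inequality with $\mu=b/\nu$ gives $\mathbb P(\max_nX_n\ge b)\le e^{-b^2/(2\nu)}$.

Take $1/4$-nets of the two unit spheres, of sizes at most $9^p$ and $9^k$. For every matrix $M$, rounding its top singular vectors to the nets shows that $\|M\|\le2\max u^\top Mw$, with the maximum over the nets. A union bound with $b^2=2\nu((p+k)\log9+z)$ finishes the proof, since $8\log9<18$. ∎

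In (3), write $G=\sum_{i=1}^de_i(G^\top e_i)^\top$ as $d$ initial steps. For $\tau<s\le T$, replace $a_s$ by $a_s\mathbb 1\{s<\tau_{r+1}\}$. This indicator is known once $x_s$ is played, hence before $\xi_s$ is drawn. So the matrices $M_t$ of the epoch are partial sums of a Gaussian transform with budget $2$. The same holds for $M_te_j$, $u^\top M_t$ and $u^\top M_te_j$. Lemma 1 now follows from Lemma 7. ∎

### A.2 Proof of Lemma 2

Let $X_n=\sum_{s\le n}c_s\xi_s\in\mathbb R^m$ be the transform that represents $M_t^\top u$, and let $\nu_n=\sum_{s\le n}c_s^2\le2$. After the $d$ initial steps, $\nu_n\ge1$. With $g\sim\mathcal N(0,1)$, define
$$\psi(\nu,x)=\mathbb P\big(x+\sqrt{2-\nu}\,g\le1\big),\qquad\Pi_n=\prod_{j=1}^m\big(1+\psi(\nu_n,X_n^j)\big).$$
Whenever $\nu+b^2\le2$, we have $\mathbb E\,\psi(\nu+b^2,x+bg)=\psi(\nu,x)$. Given the past and $c_n$, the coordinates of $\xi_n$ are independent. Hence $\Pi_n$ is a martingale, and $\Pi_0=(1+\Phi(2^{-1/2}))^m\le1.761^m$.

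If $\nu\in[1,2]$ and $x<1/10$, then $\psi(\nu,x)\ge\Phi(0.9)\ge0.815$. So if $u$ is not covered, then $\Pi_n\ge1.815^{39m/40}$ for some $n$. Since $\frac{39}{40}\log1.815-\log1.761>\frac1{70}$, Ville's inequality proves the claim. ∎

### A.3 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The vector $M_{t-1}^\top(v_t(x_t^*)-u)$ has squared norm at most $m/180^2$. So at most $m/81$ of its coordinates exceed $1/20$ in absolute value. At least $m/40-m/81\ge m/80$ coordinates of $M_{t-1}^\top v_t(x_t^*)$ are therefore at least $1/20$. By (4), the corresponding scores are at least $1/(20\sqrt2)>1/30$. ∎

*Proof of Lemma 4.* Fix a $1/1620$-net of $\mathbb S^{d-1}$ with at most $3241^d\le e^{9d}$ points. By Lemma 2, the conditional probability that some net point is not covered in a given epoch is at most $e^{9d-m/70}\le e^{-\ell}$. By Lemma 1, except with conditional probability $e^{-\ell}$, we have $\|M_t\|\le6\sqrt{d+m+\ell}\le9\sqrt m$ throughout the epoch.

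Both properties hold in all epochs with probability at least $1-\delta/2$. On this event, Lemma 3 applies with the net point nearest to $v_t(x_t^*)$. ∎

### A.4 Proof of Lemma 5

Let $x_t^j$ be the arm that model $j$ would select in round $t$. Write
$$\|x\|_t=\|x\|_{V_{t-1}^{-1}},\qquad w_t=\|x_t\|_t,\qquad\bar w_t=\frac1m\sum_j\|x_t^j\|_t .$$
Given everything before $J_t$ is drawn, $w_t\in[0,1]$ has mean $\bar w_t$. Since $e^{-w}\le1-w/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar w_s/2-w_s)$ is a supermartingale. Thus, with probability at least $1-\delta$,
$$\sum_t\bar w_t\le2\sum_tw_t+2\log(1/\delta). \tag{7}$$
We work on the intersection of this event with the confidence event of Lemma 9, and assume (5) and (6).

Fix $t$ and abbreviate $\beta=\beta_{t-1}$ and $\theta^j=\theta_{t-1}^j$. By (5), $|\langle x,\theta^j-\theta^*\rangle|\le B\beta\|x\|_t$ for all $j$ and all $x\in\mathcal X_t$. Since $x_t$ is greedy for $\theta^{J_t}$,
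$$\langle x-x_t,\theta^*\rangle\le\langle x-x_t,\theta^*-\theta^{J_t}\rangle\le B\beta(\|x\|_t+w_t)\qquad\text{for all }x\in\mathcal X_t. \tag{8}$$

**Good rounds.** Because $\gamma/30-1=1/3$, at least $m/80$ models $k$ satisfy $\langle x_t^*,\theta^k-\theta^*\rangle\ge\beta w_t^*/3$. This also holds when $x_t^*=0$. One of these models has $\|x_t^k\|_t\le80\bar w_t$. For that model,
$$\frac{\beta w_t^*}3+\langle x_t^*-x_t^k,\theta^*\rangle\le\langle x_t^*,\theta^k\rangle-\langle x_t^k,\theta^*\rangle\le\langle x_t^k,\theta^k-\theta^*\rangle\le80B\beta\bar w_t .$$
Both terms on the left are nonnegative. Using (8) with $x=x_t^k$, we obtain
$$w_t^*\le240B\bar w_t,\qquad\langle x_t^*-x_t,\theta^*\rangle\le B\beta(160\bar w_t+w_t). \tag{9}$$

**Bad rounds.** By (8) with $x=x_t^*$, the regret of such a round is at most $B\beta(w_t^*+w_t)$. By (6) and (9), $\sum_{t\text{ bad}}w_t^*\le1+480\sum_t\bar w_t$.

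Adding the two cases gives
$$\mathrm{Reg}_T\le B\beta_T\Big(1+\sum_tw_t+640\sum_t\bar w_t\Big).$$
Now (2) follows from (7), the Cauchy–Schwarz inequality and the second part of Lemma 9. ∎

### A.5 Proof of Theorem 1

Apply Lemma 1 to each column with $z=\ell+\log m$. With probability at least $1-\delta/4$, every column of every $M_t$ in every epoch has norm at most $\Gamma_0$. By (4), this gives (5) with $\Gamma=\Gamma_0$. By Lemma 4, with probability at least $1-\delta/2$ there are no bad rounds, so (6) holds. Lemma 5 completes the proof. ∎

## B Regret Analysis for Oblivious Arm Sets

### B.1 Proof of Lemma 6

If $\alpha\ge1/4000$ and $C$ is large enough, Lemma 4 applies and proves the claim. So assume $\alpha<1/4000$.

Fix an epoch $r$, write $\tau=\tau_r$, and condition on the past before its matrix $G$ is drawn. For every $t\in\{\tau+1,\dots,T\}$, *including rounds after the epoch ends*, define
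$$\omega_t=\|x_t^*\|_{V_\tau^{-1}},\qquad\Omega_t=\sum_{s=\tau+1}^t\omega_s,\qquad I_t=\mathbb 1\{x_t^*\ne0\text{ and }u(x_t^*)\text{ is not covered in epoch }r\}.$$
By obliviousness, $\omega_t$, $\Omega_t$ and $u(x_t^*)$ are fixed under the conditioning. Also $\Omega_t\le T$, and Lemma 2 gives $\mathbb EI_t\le e^{-m/70}$.

**Step 1: Bad rounds have $I_t=1$.** For large $C$ we have $\ell\le m$ and $\alpha^2d\le m/4000^2$. By Lemma 1, except with probability $e^{-\ell}$, every round $t$ of the epoch satisfies
$$2\alpha\|M_{t-1}\|\le12\sqrt{\alpha^2d+2\alpha^2m}\le\frac{12\sqrt{3m}}{4000}\le\frac{\sqrt m}{180}.$$
By (4) and Lemma 3, every bad round of the epoch then has $I_t=1$.

**Step 2: A bound on all prefixes.** For $k=0,\dots,\lceil2\log_2T\rceil$, let
$$D_k=\sum_{t:\,\Omega_t\le2^k/T}\omega_tI_t .$$
Then $\mathbb ED_k\le e^{-m/70}2^k/T$. There are at most $3\log(eT)\le3e^\Lambda$ values of $k$. Moreover, $B\le241\sqrt{d+2m}\le241me^\Lambda$. By Markov's inequality,
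$$D_k\le\frac{2^k}{4BT}\quad\text{for all }k,$$
except with probability $12Be^{\Lambda-m/70}\le3000\,me^{2\Lambda-m/70}$. For $m\ge C\Lambda$, this probability is at most $e^{-3\Lambda}\le e^{-\ell}$.

**Step 3: The realized epoch.** Let $\Omega_{\rm bad}$ and $\Omega_{\rm good}$ be the sums of $\omega_t$ over the bad and the good rounds of the epoch. Take the least $k\ge0$ with $\Omega_{\tau_{r+1}}\le2^k/T$. Then $2^k/T\le2\Omega_{\tau_{r+1}}+1/T$, so Steps 1 and 2 give
$$\Omega_{\rm bad}\le D_k\le\frac{2\Omega_{\rm bad}+2\Omega_{\rm good}+1/T}{4B}.$$
Since $B\ge1$, it follows that $\Omega_{\rm bad}\le(\Omega_{\rm good}+1/T)/B$.

This holds in all epochs with probability at least $1-\delta/2$. Inside an epoch, $w_t^*\le\omega_t\le\sqrt2w_t^*$. Summing over the at most $T$ epochs gives (6). ∎

### B.2 Proofs of Theorem 2 and Corollary 1

The first claim of Theorem 2 follows as in Appendix A.5, with Lemma 6 in place of Lemma 4.

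For finite arm sets we follow the arm-wise argument of [7]. The at most $KT$ directions $u(x)$, for nonzero $x\in\bigcup_t\mathcal X_t$, are determined at the start of each epoch. Apply the last bound of Lemma 1 with $z=\ell+\log(KmT)$. With probability at least $1-\delta/4$, it holds for all these directions, all models and all epochs. Together with the column bound and (4), this gives
$$|Z_t^j(x)|\le|u(x)^\top M_{t-1}e_j|+2\alpha\|M_{t-1}e_j\|\le6\sqrt{2+\ell+\log(KmT)}+2\alpha\Gamma_0 .$$
So (5) holds with the stated $\Gamma$, with probability at least $1-\delta/2$. Lemmas 5 and 6 with $B=1+40\Gamma$ finish the proof.

For Corollary 1, set $\alpha=d^{-1/2}$. Then $\alpha^2d=1$, $\Lambda=\frac32\log d+\log\log(eT)+\log\frac1\delta$, and $\alpha\Gamma_0\le6\sqrt{2+\ell+\log m}$. ∎

## C Proofs of the Lower Bounds

Throughout this appendix, the hypotheses of Theorem 3 on $\alpha,\lambda,\delta,T$ and $\gamma\beta_t$ are in force, and rewards are noiseless.

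### C.1 The Dimension Term for Adaptive Arm Sets

**Proposition 1.** *If $m\le d/8$, there is an adaptive instance with $\mathbb P(\mathrm{Reg}_T\ge T/8)\ge1/2$. Its arm sets depend only on the arms played earlier.*

*Proof.* Let $\theta^*=e_1$, $\epsilon=\sqrt{\alpha/T}\le1/4$ and $n=\lfloor T/2\rfloor$. Offer $\epsilon\mathcal B_2^d$ in the first $n$ rounds. Let $U$ be the span of $x_1,\dots,x_n$, and let $x^\circ=P_{U^\perp}e_1$, where $P$ denotes orthogonal projection. Offer $\epsilon\mathcal B_2^d\cup\{x^\circ\}$ afterwards.

As long as only arms from $\epsilon\mathcal B_2^d$ are played, the first epoch continues. During this time, for any subspace $H$ containing $x_1,\dots,x_t$,
$$P_{H^\perp}\theta_t^j=\gamma\beta_t\lambda^{-1/2}P_{H^\perp}g^j. \tag{10}$$
Indeed, $\hat\theta_t\in H$, and $V_t$ acts as $\lambda I$ on $H^\perp$.

By induction, almost surely $\theta_t^j\ne0$ and $x_t=\epsilon\theta_{t-1}^{J_t}/\|\theta_{t-1}^{J_t}\|$. The inductive step uses that $\theta_t^j$ is an affine function of $\xi_t^j$ with nonzero slope $\gamma\beta_tV_t^{-1}x_t$.

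Let $H_0=\mathrm{span}(g^1,\dots,g^m)$. Induction with (10) gives $U\subseteq H_0$. Conversely, (10) with $H=U$ shows that $g^j\in U$ if model $j$ is selected in the first $n$ rounds. Thus $U=H_0$ with probability at least $1-me^{-n/m}\ge3/4$.

On that event, another induction shows that every model stays in $U$. It assigns value $0$ to $x^\circ$ and a positive value to some arm of the ball, so $x^\circ$ is never chosen.

Finally, $\mathbb E\|P_{H_0}e_1\|^2=m/d\le1/8$, so $\|P_{H_0}e_1\|^2\le1/2$ with probability at least $3/4$. When both events occur, each round after $n$ has regret at least $\|x^\circ\|^2-\epsilon\ge1/4$. ∎

### C.2 The Logarithmic Term

**Proposition 2.** *If $m\le\Lambda/8$, there is an oblivious instance with $\mathbb P(\mathrm{Reg}_T\ge T^{3/4})\ge4\delta$.*

*Proof.* Let $\theta^*=T^{-1/8}(1,\dots,1)$, which has norm at most $1$. Split the rounds into $d$ consecutive blocks of length at least $\lfloor T/d\rfloor$, and offer $\{0,e_i\}$ in block $i$. Then $V_t$ is diagonal, and every coordinate of $\hat\theta_t$ lies in $[0,T^{-1/8}]$.

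If some $e_i$ is played at most $T^{1/4}$ times, the regret is at least $T^{-1/8}(\lfloor T/d\rfloor-T^{1/4})\ge T^{3/4}$. Let $\mathcal E$ be the event that every $e_i$ is played more often. It remains to bound $\mathbb P(\mathcal E)$.

Call a refresh in block $i$ a *trial* if it occurs while $V_{ii}\le T^{1/4}$. Call the trial a *trap* if $g_i^j<-1$ for all $j$. Given the past, a trial is a trap with probability $\Phi(-1)^m\ge e^{-2m}$. After a trap, every model has
$$\theta_i^j=\hat\theta_i+\gamma\beta_tg_i^j/\sqrt{V_{ii}}<0 .$$
The learner then plays $0$, which leaves $V$, $\hat\theta$ and all $s^j$ unchanged. This continues until the block ends, so there is no trap on $\mathcal E$.

Next we count trials. In a round $t$ of block $i$, we have $(V_t)_{ii}\le(1+\alpha)(V_\tau)_{ii}+1$. Equivalently,
$$(V_t)_{ii}+1/\alpha\le(1+\alpha)\big((V_\tau)_{ii}+1/\alpha\big).$$
Put $k=\lfloor\log T/(8\alpha)\rfloor\ge\log(eT)/(16\alpha)$. While fewer than $k$ refreshes have occurred in the block,
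$$(V_t)_{ii}\le(1+\alpha)^k(\lambda+1/\alpha)\le T^{1/4}.$$
So on $\mathcal E$, every block contains at least $k$ trials.

Since $\Lambda\ge8m\ge2m+6$, we have $dke^{-2m}\ge\delta e^{\Lambda-2m}/16\ge8\delta$. Therefore
$$\mathbb P(\mathcal E)\le(1-e^{-2m})^{dk}\le e^{-8\delta}\le1-4\delta .\qquad∎$$

### C.3 The Dimension Term for Oblivious Arm Sets

**Proposition 3.** *There is an absolute constant $\varepsilon>0$ such that, if $m\le\varepsilon^8\alpha^2d$, some oblivious instance has $\mathbb P(\mathrm{Reg}_T\ge T/(8d))\ge1/2$.*

In this subsection, $C$ and the constants in $\mathcal O(\cdot)$ do not depend on $\varepsilon$, and $\varepsilon$ is taken sufficiently small. Put $\sigma=\varepsilon^3\alpha$. Then $1\le m\le\varepsilon^2\sigma^2d$, so $d\ge\varepsilon^{-8}$ and $\sigma\ge d^{-1/2}$.

**Step 1: A convex function.** Let $\phi(s)=(s+\sqrt{1+s^2})^8$, so that $\phi'=8\phi/\sqrt{1+s^2}$. Differentiating shows that $\phi$ is increasing and strictly convex, and that
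$$|s\phi'|\le8\phi,\qquad|s\phi''|\le9\phi',\qquad|\phi^{(k)}|\le C\phi\,(1+|s|)^{-k}\quad(k\le3). \tag{11}$$
We also have
$$\phi+s\phi'/4\le6(\phi')^2. \tag{12}$$
To see this, note that the left side equals $\phi\,(1+2s/\sqrt{1+s^2})$. It is nonpositive for $s\le-1/\sqrt3$ and is always at most $3\phi$. The ratio $(\phi')^2/\phi=64\phi/(1+s^2)$ is increasing and equals $16/27>1/2$ at $s=-1/\sqrt3$.

**Step 2: The instance.** Let $\theta^*=e_d$, $N=\lceil\lambda\rceil d^{12}$ and $n=N(1-d^{-2})\le T/2$. For $0\le t\le n$, set
$$\rho_t=1-\frac tN,\qquad h_t=\rho_t^{1/4},\qquad\kappa_t=\frac{12h_t}{\rho_t\sigma\sqrt d},\qquad r_t(s)=1+\frac{\kappa_th_t}{\sqrt d}\big(\phi(s)-s\phi'(s)\big).$$
Call $s$ *admissible* at time $t$ if $\phi(s)\le2\rho_t\sigma^2d$. Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. For $t<n$, let $\mathcal X_{t+1}$ be the closure of
$$\Big\{\sqrt{\lambda\sigma m/N}\;b_t(s,z):\ s\text{ admissible},\ z\in\mathbb S^{d-3}\Big\},\qquad b_t(s,z)=\big(\kappa_t\phi'(s),\ r_t(s)z,\ 0\big).$$
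The closure adds only the limits $b_t(-\infty,z)=(0,z,0)$. After round $n$, offer $\{0,x^\circ\}$, where
$$x^\circ=\tfrac12\big(e_1+\tfrac1{2d}e_d\big).$$

For admissible $s$, we have $|r_t(s)-1|\le216\sigma$ and $\kappa_t\phi'(s)\le192\sigma\sqrt d$. Hence $r_t(s)>0$ and $\|b_t(s,z)\|^2\le d$. For any arm $x$ of the first $n$ rounds, $a=x/\sqrt\lambda$ therefore satisfies
$$\|a\|^2\le d^2/N. \tag{13}$$
In particular, all arms lie in $\mathcal B_2^d$.

Define $A_t$ and $M_t$ by the sums in (3) with $\tau=0$, and let $W_t=A_t^{-1}M_t$. The first $n$ rewards are zero. So, for $t\le n$ and while the first epoch lasts,
$$\theta_t^j=\gamma\beta_t\lambda^{-1/2}W_te_j .$$
Let $q_t^\top$ be the first row of $W_t$, and let $Y_t$ consist of its rows $2,\dots,d-1$. Define a potential and a vector $p_t\in\mathbb R^m$ by
$$\Psi_t=\frac1{\rho_t}\sum_{j=1}^m\phi(q_t^j/h_t),\qquad p_t^j=\phi'(q_t^j/h_t).$$
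Call time $t$ *regular* if:

- (R1) $\Psi_t\le\sigma^2d$;
- (R2) $\|A_t-I\|\le300\sigma$;
- (R3) $\|W_t\|\le2\sqrt d$, and all $m$ singular values of $Y_t$ lie in $[(1-\varepsilon)\sqrt d,(1+\varepsilon)\sqrt d]$.

Let $\zeta$ be the minimum of $n$ and the first irregular time. By (13), $\|A_t-I\|\le301\sigma\le\alpha$ for all $t\le\zeta$. So the first epoch lasts at least through round $\zeta+1$.

**Step 3: The selected arms.** Fix $t<\zeta$ and drop the index $t$. Let $Y^j$ be column $j$ of $Y$, and set
$$s_j=\frac{\sqrt d\,q^j}{h\|Y^j\|}=(1+\mathcal O(\varepsilon))\frac{q^j}h .$$
The first two bounds in (11) give $\phi(s_j)=(1+\mathcal O(\varepsilon))\phi(q^j/h)$ and $\phi'(s_j)=(1+\mathcal O(\varepsilon))p^j$. By (R1), $s_j$ is admissible.

For each $s$, model $j$ prefers $z=Y^j/\|Y^j\|$. With this choice,
$$\langle b(s,z),We_j\rangle=\|Y^j\|\Big(1+\frac{\kappa h}{\sqrt d}\big[\phi(s)+\phi'(s)(s_j-s)\big]\Big).$$
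By strict convexity, the bracket is uniquely maximized at $s=s_j$. Its value there is positive, while its limit at $-\infty$ is zero. So model $j$ selects the arm given by $b^j=b(s_j,Y^j/\|Y^j\|)$.

Let $F=[b^1,\dots,b^m]$. Its first row $u^\top$ has $u^j=(1+\mathcal O(\varepsilon))\kappa p^j$. Its middle block is $Y\,\mathrm{diag}(r(s_j)/\|Y^j\|)$, and its last row is zero. Put $v=F^\top A^{-1}e_1$. Conditions (R2) and (R3) give
$$W^\top F=qu^\top+\sqrt d\,(I+E)\quad\text{with }\|E\|\le C\varepsilon, \tag{14}$$
$$\|v-\kappa p\|\le C\varepsilon\kappa\|p\|+C\sigma,\qquad\|F\|^2\le2\kappa^2\|p\|^2+2. \tag{15}$$
Write $\mathbb E_t$ for expectation given the past before $J_{t+1}$ is drawn. Since $a_{t+1}=\sqrt{\sigma m/N}\,b^{J_{t+1}}$,
$$\mathbb E_t[a_{t+1}a_{t+1}^\top]=\frac\sigma NFF^\top. \tag{16}$$

**Step 4: Drift of the potential.**

**Lemma 8.** *On $\{t<\zeta\}$,*
$$N(\mathbb E_t\Psi_{t+1}-\Psi_t)\le-\frac{\|p_t\|^2}{\rho_t^2}+\frac{C\sigma^4d}{\sqrt{\rho_t}}+C .$$

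*Proof.* Drop the index $t$, and write $a=a_{t+1}$ and $\xi=\xi_{t+1}$. By (3), $W_{t+1}=W+A_{t+1}^{-1}a(\xi-W^\top a)^\top$. The Sherman–Morrison formula then gives
$$\Delta:=q_{t+1}-q=\frac{e_1^\top A^{-1}a}{1+a^\top A^{-1}a}\,(\xi-W^\top a).$$
By (13) and (R3), $|\Delta^j|\le(1+|\xi^j|)d/\sqrt N$. Using also (16),
$$\mathbb E_t\Delta^j=-\frac\sigma N(W^\top Fv)_j+\mathcal O\Big(\frac{d^5}{N^2}\Big),\qquad\mathbb E_t(\Delta^j)^2=\frac\sigma N\|v\|^2+\mathcal O\Big(\frac{d^5}{N^2}\Big). \tag{17}$$

Let $f(\rho,y)=\rho^{-1}\phi(\rho^{-1/4}y)$, so that $\Psi=\sum_jf(\rho,q^j)$. For $d^{-2}\le\rho\le1$ and $i+k\le3$, (11) gives
$$|\partial_\rho^i\partial_y^kf|\le Cf\rho^{-i-k/4}\le Cfd^{2i+k/2}.$$
In particular, $f$ varies by a factor of at most $e^{C(1+|\xi^j|)}$ on the rectangle with corners $(\rho,q^j)$ and $(\rho-1/N,q^j+\Delta^j)$. Taylor's theorem at $(\rho,q^j)$ yields
$$f(\rho-1/N,q^j+\Delta^j)=f-\frac{\partial_\rho f}N+\Delta^j\partial_yf+\frac{(\Delta^j)^2}2\partial_y^2f+\mathrm{Rem}_j,$$
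$$|\mathrm{Rem}_j|\le Cfe^{C(1+|\xi^j|)}\Big(\frac{d^4}{N^2}+\frac{d^{5/2}|\Delta^j|}N+d^{3/2}|\Delta^j|^3\Big).$$
In expectation, this remainder and the error terms of (17) contribute $\mathcal O(fd^5N^{-3/2})$. Their sum over $j$ is $\mathcal O(1/N)$, because $\Psi\le d$ and $N\ge d^{12}$.

By (12), $-\partial_\rho f\le6(p^j)^2/\rho^2$. Also $\partial_yf=p^j/(\rho h)$ and $\partial_y^2f\le Cf/h^2$. Therefore
$$N(\mathbb E_t\Psi_{t+1}-\Psi)\le\frac{6\|p\|^2}{\rho^2}-\frac\sigma{\rho h}\,p^\top W^\top Fv+\frac{C\sigma\Psi}{h^2}\|v\|^2+C. \tag{18}$$

Split $W^\top F$ as in (14). For the part $\sqrt d(I+E)$, we use (15), the definition of $\kappa$ and Young's inequality:
$$\frac{\sigma\sqrt d}{\rho h}\,p^\top(I+E)v\ge12(1-C\varepsilon)\frac{\|p\|^2}{\rho^2}-\frac{C\sigma^2\sqrt d}h\cdot\frac{\|p\|}\rho\ge\frac{8\|p\|^2}{\rho^2}-\frac{C\sigma^4d}{h^2}.$$
By (11), $|p^\top q|\le8\rho h\Psi$, so the part $qu^\top$ contributes at most $8\sigma\Psi\|u\|\|v\|$. By (15) and (R1), this contribution and the third term of (18) sum to at most
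$$\frac{C\sigma^3d}{h^2}\big(\kappa^2\|p\|^2+\sigma^2\big)\le C\sigma\frac{\|p\|^2}{\rho^2}+\frac{C\sigma^5d}{h^2}.$$
For small $\varepsilon$, the total coefficient of $\|p\|^2/\rho^2$ is at most $6-8+1=-1$. Since $h^2=\sqrt\rho$, the lemma follows. ∎

**Step 5: Time $n$ is regular with probability at least $1/2$.** We verify (R1)–(R3) at time $\zeta$.

*(R1).* Let $D=N^{-1}\sum_{t<\zeta}\|p_t\|^2/\rho_t^2$. We have $\mathbb E\Psi_0\le Cm$ and $N^{-1}\sum_{t<n}\rho_t^{-1/2}\le2$. Summing Lemma 8 gives
$$\mathbb E[\Psi_\zeta+D]\le Cm+C\sigma^4d+C\le C\varepsilon^2\sigma^2d .$$
By Markov's inequality, $\Psi_\zeta+D\le\sigma^2d$ except with probability $C\varepsilon^2$.

*(R2).* When $D\le\sigma^2d$, (15) gives
$$\Big\|\frac\sigma N\sum_{t<\zeta}F_tF_t^\top\Big\|\le\sigma\Big(\frac{288D}{\sigma^2d}+2\Big)\le290\sigma .$$
By (16), the difference between $A_\zeta-I$ and this sum is a stopped martingale. By (13), its expected squared Frobenius norm is at most $d^4/N$. So its norm exceeds $\sigma$ with probability at most $d^4/(N\sigma^2)\le d^{-7}$.

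*(R3).* Apply Lemma 10 with $z=\varepsilon\sqrt d/4$. Except with probability $4e^{-\varepsilon^2d/32}$, the singular values of $G$ and of its middle block lie within $\varepsilon\sqrt d/2$ of $\sqrt d$.

The process $M_{t\wedge\zeta}-G$ is a Gaussian transform with budget $301\sigma$. By Lemma 7, $\|M_\zeta-G\|\le C\sqrt{\sigma d}$ except with probability $e^{-d}$. On these events,
$$\|W_\zeta-G\|\le301\sigma\|G\|+\|M_\zeta-G\|\le C\varepsilon^{3/2}\sqrt d\le\varepsilon\sqrt d/2,$$
which gives (R3).

Since $d\ge\varepsilon^{-8}$, the failure probabilities sum to at most $1/2$ for small $\varepsilon$. If time $\zeta$ is regular, then $\zeta=n$ by definition.

**Step 6: The regret.** Suppose $\zeta=n$ and time $n$ is regular. Since $\rho_n=d^{-2}$, (R1) gives $\phi(q_n^j/h_n)\le1/d<\phi(-1)$. Thus $q_n^j<-h_n=-d^{-1/2}$ for every $j$.

By (R3), the last coordinate of $W_ne_j$ is at most $2\sqrt d$. Hence $\langle x^\circ,W_ne_j\rangle<0$ for every $j$, and the learner plays $0$ in round $n+1$. Playing $0$ changes none of $V$, $\hat\theta$ and the $s^j$, so the learner plays $0$ in all remaining rounds. Each of these rounds costs $\langle x^\circ,e_d\rangle=1/(4d)$, and there are at least $T/2$ of them. This proves Proposition 3. ∎

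### C.4 Proof of Theorem 3

Take $c=\min\{1/16,\varepsilon^8/2\}$. In case (a), either $m\le d/8$ or $m\le\Lambda/8$, so Proposition 1 or 2 applies. In case (b), either $m\le\varepsilon^8\alpha^2d$ or $m\le\Lambda/8$, so Proposition 3 or 2 applies. Since $T/(8d)\ge T^{3/4}$ and $1/2\ge4\delta$, each proposition gives the claim. ∎

## D Auxiliary Lemmas

**Lemma 9** (Theorem 2 and Lemmas 10–11 of [1]). *Under Assumption 1 and (1), with probability at least $1-\delta$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$ for all $t\ge0$. Moreover, every sequence of arms in $\mathcal B_2^d$ satisfies*
$$\sum_{t\le T}\|x_t\|_{V_{t-1}^{-1}}^2\le2d\log\Big(1+\frac T{d\lambda}\Big).$$

**Lemma 10** (Theorem II.13 of [5]). *Let $G$ be a $p\times m$ matrix with independent standard normal entries, where $p\ge m$, and let $z>0$. With probability at least $1-2e^{-z^2/2}$, all singular values of $G$ lie in $[\sqrt p-\sqrt m-z,\ \sqrt p+\sqrt m+z]$.*
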